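\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cU}{\mathcal U}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\DeclareMathOperator{\dist}{dist}

\title{Optimal almost sure convergence rates of stochastic gradient methods for smooth and analytic objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

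\begin{document}
\maketitle

\begin{abstract}
Under gradient domination with parameter $\beta$, stochastic gradient descent is known to converge almost surely at the rate $n^{-\frac1{4\beta-1}+\epsilon}$, and no method has a worst-case rate better than $n^{-\frac1{2\beta}}$. We show that the value of $\beta<1$ does not limit the almost sure rate on a fixed smooth objective. We run stochastic gradient descent (with or without momentum) with slowly vanishing weight decay and return an explicit linear combination $\widehat X_n$ of a few iterates. For every real analytic $f$, almost surely on the event that the iterates are bounded, $\widehat X_n$ approaches a stationary point $X_\infty$ at the rate $o(n^{-\frac12+\epsilon})$, and $|f(\widehat X_n)-f(X_\infty)|\in o(n^{-1+2\epsilon})$. The limit may be arbitrarily degenerate, the noise only needs finite variance, and the tuning depends on $\epsilon$ alone. At a unique minimizer, the optimal almost sure exponent is half the order of vanishing of $f-f^*$. We extend the rates to infinitely differentiable objectives under gradient domination, show that they fail for $\beta=1$, and apply them to neural networks.
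\end{abstract}

\section{Introduction}
Stochastic gradient methods are mostly applied to objectives that are not strongly convex. A standard substitute is gradient domination, $\|\nabla f(x)\|\ge c|f(x)-f(x^*)|^\beta$. Every analytic function satisfies it near each stationary point $x^*$ for some $\beta\in[\frac12,1)$ \cite{Loj}. Weissmann, Klein, Azizian and D\"oring \cite{WKAD} proved that suitably tuned stochastic gradient descent (SGD) then approaches a minimal value almost surely at the rate $n^{-\frac1{4\beta-1}+\epsilon}$. For a neural network with analytic activation function this gives an exponent somewhere in $(\frac13,1]$. Both the exponent and the tuning depend on the unknown $\beta$.

What is the best almost sure rate for such an objective, and can it be reached without knowing $\beta$? Worst-case theory suggests that a loss is unavoidable, because no method beats $n^{-1/(2\beta)}$ even on convex functions \cite{RamSin}. Those lower bounds, however, use a different objective for each $n$, whereas an almost sure rate concerns a single objective. We prove the following.
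\begin{enumerate}
\item[(i)] On every analytic objective, SGD and stochastic heavy ball (SHB) with vanishing weight decay and extrapolation reach the exponents of the strongly convex case up to $\epsilon$: $\frac12$ for the distance to the limit and $1$ for the value (Theorem~\ref{thm:analytic}). The scheme does not depend on $f$, $\beta$ or the dimension, and stationary points need not be isolated.
\item[(ii)] The same scheme works at isolated minima of $C^\infty$ objectives under local gradient domination with any $\beta<1$ (Theorem~\ref{thm:local}). Under global gradient domination, a different method handles arbitrary sets of minima (Theorem~\ref{thm:global}).
\item[(iii)] If $f-f^*$ vanishes to order $m$ at the limit, the exponent for the value is arbitrarily close to $m/2$. At a unique minimizer this is optimal, even for methods that know $f$ up to a translation (Theorem~\ref{thm:lower}). Neither smoothness nor $\beta<1$ can be dropped (Theorem~\ref{thm:necessary}).
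\item[(iv)] For neural networks with analytic activation functions we obtain the almost sure rate $o(n^{-1+\epsilon})$ for every architecture and every compactly supported data distribution (Corollary~\ref{cor:DNN}).
\end{enumerate}
Table~\ref{tab} summarizes the results. They are asymptotic: the constants, and the time from which the rates apply, depend on $f$ and on the sample path and can be very large. We claim no uniformity in $f$, no rate in expectation, and no practical gain at moderate $n$.

\begin{table}[htb]
\centering\small
\caption{Almost sure exponents for the error in the objective. Attained exponents hold up to an arbitrarily small loss, and $m\ge2$ is the order of vanishing at the limit.}\label{tab}
\begin{tabular}{@{}llll@{}}
\toprule
Objective & Method & Exponent & Ref.\\
\midrule
Lipschitz gradient, parameter $\beta$ & SGD & $1/(4\beta-1)$ & \cite{WKAD}\\
analytic & extrapolated SGD, SHB & $m/2$ & Thm.~\ref{thm:analytic}\\
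$C^\infty$, $\beta<1$, isolated minimum & extrapolated SGD, SHB & $m/2$ & Thm.~\ref{thm:local}\\
$C^\infty$, global domination, $\beta<1$ & deflation & $1$ & Thm.~\ref{thm:global}\\
\midrule
translates of one $f$, unique minimum & any & at most $m/2$ & Thm.~\ref{thm:lower}\\
$C^{p-1}$, $\beta=1-1/p$, $3\le p\le\infty$ & any & at most $1/(2\beta)$ & Thm.~\ref{thm:necessary}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Literature Review and Classification of the Contribution}
We begin with rates in expectation. The rate $1/n$ is classical at nondegenerate minima \cite{PJ}, and a recent analysis under local gradient domination with $\beta=\frac12$ is given in \cite{KK}. For $\beta>\frac12$, the exponent $1/(4\beta-1)$ for SGD appears in \cite{Fon,Fat}. Variance reduction improves it to $1/(2\beta)$ under a stronger oracle \cite{Fat}.

Almost sure rates for SGD and SHB were derived in \cite{Seb,LY} under convexity and in \cite{WKAD} under gradient domination. Convergence of the iterates under \L ojasiewicz inequalities is studied in \cite{Tad,DK,QMM}, with rates in \cite{Tad,QMM}. These rates, too, deteriorate as $\beta$ grows. We know of no earlier result that reaches exponents near $1$ on all analytic objectives.

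Worst-case lower bounds are proved in \cite{RamSin,Mas24,Mas26}. Our results are consistent with them because they are not uniform in $f$. In the language of \cite{Zhu}, the scheme is superefficient at degenerate objectives. A similar gap between pointwise and minimax rates is known for finite mixture models \cite{HK}.

The scheme combines ideas from several sources. SGD with decaying Tikhonov regularization was analyzed for convex objectives in \cite{KWD}. Richardson extrapolation has been applied to penalty and regularization parameters \cite{FM,Bach} and to the step size of SGD \cite{DDB}. Random anchors come from probability-one homotopy methods \cite{CMY}. The closest idea is the power series endgame of Morgan, Sommese and Wampler \cite{MSW}, which computes a singular root of an analytic system from exact evaluations by extrapolating the Puiseux series of a homotopy path. What we add is that a single noisy gradient trajectory on a non-convex objective settles on such a path and inherits an expansion down to the noise level, with exponents independent of $f$ and of the dimension. Lemma~\ref{lem:sard} is a variant of Yomdin's quantitative Sard theorem \cite{Yom}. Theorem~\ref{thm:global} uses the idea of deflation \cite{LVZ}, and Theorem~\ref{thm:necessary} uses the randomization technique for individual lower bounds \cite{AL}.

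\section{Mathematical Background - Gradient Domination and Multiplicity}
Throughout, $f:\R^d\to\R$ has a locally Lipschitz gradient, $f^*=\inf f$, and \emph{smooth} means $C^\infty$.

\begin{definition}
Let $x^*$ be a stationary point of $f$ and let $\beta\in[\frac12,1]$.
\begin{enumerate}
\item The function $f$ is \emph{locally gradient dominated} in $x^*$ with parameter $\beta$ if, for some $c>0$, $\|\nabla f(x)\|\ge c|f(x)-f(x^*)|^\beta$ near $x^*$. It is \emph{globally gradient dominated} if $f^*>-\infty$ and $\|\nabla f(x)\|\ge c(f(x)-f^*)^\beta$ on $\R^d$.
\item For smooth $f$, the \emph{multiplicity} $m(x^*)\ge2$ is the smallest order $k\ge1$ with $D^kf(x^*)\ne0$.
\end{enumerate}
\end{definition}
By Taylor's theorem, $|f(x)-f(x^*)|=O(\|x-x^*\|^{m(x^*)})$. Roughly, $\beta$ describes the flattest direction and $m$ the steepest one. For $x_1^2+x_2^p$ with even $p$, the best parameter is $\beta=1-1/p$, while $m=2$.

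\subsection{Assumptions on the Stochastic First Order Oracle}
A query at $x$ returns $V(x,\zeta)=\nabla f(x)+Z(x,\zeta)$, where $Z$ is measurable and each query uses an independent copy of $\zeta$. The following is assumed throughout.

\begin{assumption}\label{ass:noise}
We have $\E[Z(x,\zeta)]=0$ for all $x$, and $x\mapsto\E\|Z(x,\zeta)\|^2$ is locally bounded.
\end{assumption}
The variance bound follows from the (ABC) condition $\E\|V(x,\zeta)\|^2\le A(f(x)-f^*)+B\|\nabla f(x)\|^2+C$ used in \cite{WKAD}.

\subsection{Stochastic Gradient Methods with Extrapolation}
Fix $\nu\in[0,1)$ and $\gamma_1,\lambda_1>0$, set $X_0=X_1$, and iterate
\begin{equation}\label{eq:scheme}
X_{n+1}=X_n-\gamma_n\big(V(X_n,\zeta_{n+1})+\lambda_n(X_n-a)\big)+\nu(X_n-X_{n-1}),
\end{equation}
with $\gamma_n=\gamma_1n^{-\theta}$ and $\lambda_n=\lambda_1n^{-\alpha}$. This is SGD ($\nu=0$) or SHB ($\nu>0$) with weight decay towards an \emph{anchor} $a$.

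\begin{assumption}\label{ass:par}
The anchor $a$ has a Lebesgue density, and $(a,X_1)$ is independent of $(\zeta_n)$. The exponents $\alpha>0$ and $\theta$ are rational and satisfy
\[\tfrac12+2\alpha<\theta<1-4\alpha.\]
We write $\rho:=\theta-\frac12-\alpha$.
\end{assumption}
Under random initialization one may take $a=X_1$. The choice $\theta=1-5\alpha$ with $\alpha<\frac1{14}$ gives $\rho=\frac12-6\alpha$, which is as close to $\frac12$ as desired.

Let $r_1,r_2,\ldots=\frac12,\frac13,\frac23,\frac14,\frac34,\ldots$ list the rationals in $(0,1)$ by increasing denominator. With $J=\lfloor\sqrt{\log_2n}\rfloor$, the output is
\begin{equation}\label{eq:output}
\widehat X_n=\sum_{j=0}^{J}w_{J,j}\,X_{\lfloor n/2^j\rfloor},\qquad\text{where}\qquad
\sum_{j=0}^Jw_{J,j}z^j=\prod_{k=1}^J\frac{2^{r_k}-z}{2^{r_k}-1}.
\end{equation}
It needs no further queries. Along powers of two, only $J+1$ iterates have to be stored.

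\begin{lemma}\label{lem:extra}
Suppose $X_n=x^*+\sum_{r\in F}c_rn^{-r}+O(n^{-b})$, where $F$ is a finite set of rationals in $(0,1)$, $c_r\in\R^d$ and $0<b\le1$. Then $\|\widehat X_n-x^*\|\le n^{-b+o(1)}$.
\end{lemma}
\begin{proof}
Since $r_k\ge1/(k+1)$, we have
\[\sum_j|w_{J,j}|\le\prod_{k\le J}\frac{3}{r_k\log2}\le(5J+5)^J=n^{o(1)}.\]
Also $2^J=n^{o(1)}$, and uniformly in $j\le J$,
\[X_{\lfloor n/2^j\rfloor}=x^*+\sum_{r\in F}c_rn^{-r}2^{rj}+O\big((2^J/n)^b\big).\]
The polynomial in \eqref{eq:output} equals $1$ at $z=1$. For large $n$ it vanishes at $z=2^r$ for all $r\in F$. Only $x^*$ and the weighted remainders are left.
\end{proof}

\begin{example}
Let $f(x)=x^4/4$ and $a>0$. The minimizer of $f(x)+\frac\lambda2(x-a)^2$ is
\[(a\lambda)^{1/3}-\tfrac13a^{-1/3}\lambda^{2/3}+\cdots,\]
and the curvature there is at least $\lambda$. For $\lambda=n^{-\alpha}$ with small $\alpha$, this point can be located with an error of almost $n^{-1/2}$. It is far from $0$, but its displacement consists of rational powers of $n$, which \eqref{eq:output} removes.
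\end{example}

\section{Preliminary Discussion on the Regularization Path}
Without convexity, the regularized objective may have many stationary points, and regularization need not make its Hessian invertible. A random anchor restores the structure seen in the example. Write $\sigma(H)$ for the smallest singular value of $H$, and set
\[f_\lambda(x)=f(x)+\tfrac\lambda2\|x-a\|^2,\qquad \mu_f(x,\lambda)=\|\nabla f_\lambda(x)\|+\sigma(\nabla^2f_\lambda(x)).\]

\begin{definition}
The anchor $a$ is \emph{regular} on a closed ball $K$ if there are $c>0$, $q\in\N$ and finitely many smooth curves $\xi_i$, defined near $0\in\R$, such that for all small $\lambda>0$:
\begin{enumerate}
\item[(R1)] $\mu_f(x,\lambda)\ge c\lambda$ for all $x\in K$;
\item[(R2)] the points $\xi_i(\lambda^{1/q})$ are distinct and are exactly the stationary points of $f_\lambda$ in $K$.
\end{enumerate}
We call these curves \emph{branches}.
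\end{definition}

\begin{proposition}\label{prop:path}
Lebesgue almost every anchor is regular on $K$ in each of the following cases.
\begin{enumerate}
\item[(A)] $f$ is analytic and $K$ is any closed ball.
\item[(B)] $f$ is smooth and locally gradient dominated with $\beta<1$ in a strict local minimizer $x^*$, and $K$ is a sufficiently small closed ball centered at $x^*$.
\end{enumerate}
\end{proposition}
The proof is given in Appendix~\ref{app:path}. The power of $\lambda$ in (R1) is always $1$, which is why one tuning works for all objectives. The degeneracy of $f$ affects $q$, and \eqref{eq:output} eventually handles every $q$.

\section{Convergence for Analytic Objectives}

\begin{theorem}\label{thm:analytic}
Let $f$ be real analytic and non-constant, and let Assumptions~\ref{ass:noise} and~\ref{ass:par} hold. Almost surely on $\{\sup_n\|X_n\|<\infty\}$, the sequence $(X_n)$ converges to a stationary point $X_\infty$ of $f$, and for every $\epsilon>0$,
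\begin{equation}\label{eq:rates}
\|\widehat X_n-X_\infty\|\in o(n^{-\rho+\epsilon}),\qquad
|f(\widehat X_n)-f(X_\infty)|\in o\big(n^{-m(X_\infty)\rho+\epsilon}\big).
\end{equation}
In particular, for $\theta=1-5\alpha$ the error in the objective is $o(n^{-1+12\alpha+\epsilon})$.
\end{theorem}

\begin{remark}\label{rem:bounded}
For SGD, the iterates are almost surely bounded if $f$ is coercive, $\nabla f$ is Lipschitz and (ABC) holds. Indeed, put $T_n=f_{\lambda_n}(X_n)-f^*$. Since $\lambda_n$ decreases, the descent lemma gives $\E[T_{n+1}\mid\mathcal F_n]\le(1+C\gamma_n^2)T_n+C\gamma_n^2$, where $\mathcal F_n$ is generated by $a,X_1,\zeta_2,\dots,\zeta_n$. Hence $T_n$ converges by the Robbins--Siegmund theorem \cite{RS}.
\end{remark}

The theorem rests on an asymptotic expansion of the iterates.

\begin{proposition}\label{prop:exp}
Let $f$ be smooth, let Assumptions~\ref{ass:noise} and~\ref{ass:par} hold, and suppose that almost every anchor is regular on $K$. Fix $\tau\in(2\alpha,\theta-\frac12)$. Almost surely on the event that $(X_n)$ stays in a compact subset of the interior of $K$, there are a stationary point $X_\infty$, an integer $Q$ and vectors $c_j$ with
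\[X_n=X_\infty+\sum_{j=1}^{Q-1}c_jn^{-j/Q}+O(n^{-\tau+\alpha}).\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:analytic}]
Apply Propositions~\ref{prop:path} and~\ref{prop:exp} to the balls of integer radius around $0$ and to a sequence $\tau\uparrow\theta-\frac12$. Lemma~\ref{lem:extra} gives the first rate, and Taylor's theorem gives the second.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
Abbreviate $f_n=f_{\lambda_n}$, $h_n=\gamma_n/(1-\nu)$ and $\Delta_n=n^{-\tau}$. Let $\kappa_n=c\lambda_n/2$ with $c$ from (R1). By the choice of the exponents,
\begin{equation}\label{eq:scales}
\Delta_n=o(\kappa_n^2),\qquad 1/n=o(h_n\kappa_n^4).
\end{equation}
Let $M\ge1$ be a Lipschitz constant of $\nabla^2f$ on the $1$-neighborhood of $K$. Constants may depend on the sample path, and all indices are taken large enough.

\medskip\noindent\underline{Step 1: Reduction to inexact gradient descent.}
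Write $Z_{n+1}=Z(X_n,\zeta_{n+1})$. As $2(\theta-\tau)>1$, the martingale with increments $n^\tau\gamma_nZ_{n+1}\mathbf 1_{\{X_n\in K\}}$ is bounded in $L^2$ and converges almost surely. Fix a path in the given event on which it converges and $a$ is regular. The rest of the proof is deterministic.

Summation by parts gives $R_n:=\sum_{k\ge n}\gamma_kZ_{k+1}=O(\Delta_n)$. The increments $W_n=X_n-X_{n-1}$ satisfy $W_{n+1}=\nu W_n+O(\Delta_n)$, so $W_n=O(\Delta_n)$. Adapting the usual auxiliary sequence for SHB \cite{LY}, put
\[Y_n=X_n+\frac{\nu W_n-R_n}{1-\nu}=X_n+O(\Delta_n).\]
Then $(1-\nu)(Y_{n+1}-Y_n)=W_{n+1}-\nu W_n+\gamma_nZ_{n+1}=-\gamma_n\nabla f_n(X_n)$. Thus
\begin{equation}\label{eq:inexact}
Y_{n+1}=Y_n-h_n\big(\nabla f_n(Y_n)+e_n\big),\qquad e_n=O(\Delta_n).
\end{equation}
Let $g_n=\|\nabla f_n(Y_n)\|$. The descent lemma and $f_{n+1}\le f_n$ give
\begin{equation}\label{eq:descent}
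f_{n+1}(Y_{n+1})\le f_n(Y_n)-\tfrac12h_ng_n^2+\tfrac12h_n\|e_n\|^2.
\end{equation}

\medskip\noindent\underline{Step 2: The iterates settle on one branch.}
For each branch put
\begin{align*}
x_i(n)&=\xi_i(\lambda_n^{1/q}),& v_i(n)&=f_n(x_i(n)),\\
D_i(n)&=\|Y_n-x_i(n)\|,& G_i(n)&=f_n(Y_n)-v_i(n).
\end{align*}
We show that $D_j(n)=o(\kappa_n)$ for one $j$. Both $x_i(n)$ and $v_i(n)$ are smooth functions of $s=\lambda_n^{1/q}$, so their increments are $O(1/n)$. By (R1) and Lemma~\ref{lem:newton}, different points $x_i(n)$ are at distance at least $\kappa_n/(2M)$.

Fix $0<\eta\le1/(100M)$, and call $n$ \emph{quiet} if $g_n\le\eta\kappa_n^2$. At a quiet time, (R1) gives $\sigma(\nabla^2f_n(Y_n))\ge\kappa_n$. Lemma~\ref{lem:newton} and (R2) then provide an index $i=i(n)$ with
\begin{equation}\label{eq:quiet}
D_i(n)\le2\eta\kappa_n,\qquad|G_i(n)|\le2\eta^2\kappa_n^3.
\end{equation}
At a time $k$ that is not quiet, the bounded sequence $f_k(Y_k)$ drops by at least $\frac14\eta^2h_k\kappa_k^4$, by \eqref{eq:scales} and \eqref{eq:descent}. Since $kh_k\kappa_k^4\to\infty$, there are infinitely many quiet times, and consecutive ones $n<n'$ satisfy $n'/n\to1$.

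Take such a pair, and let $i=i(n)$ and $j=i(n')$. By \eqref{eq:scales}--\eqref{eq:descent}, for every $k$,
\begin{align*}
G_j(k+1)&\le G_j(k)-\tfrac12h_kg_k^2+o(h_k\kappa_k^4),\\
|D_j(k+1)-D_j(k)|&\le h_kg_k+o(h_k\kappa_k^2).
\end{align*}
So the step $k=n$ increases $G_j$ by at most $o(\kappa_n^3)$ and changes $D_j$ by $o(\kappa_n)$. For $n<k<n'$ we have $g_k>\eta\kappa_k^2$ and therefore
\[G_j(k)-G_j(k+1)\ge\tfrac14h_kg_k^2\ge\tfrac19\eta\kappa_n^2\,|D_j(k+1)-D_j(k)|.\]
By \eqref{eq:quiet}, $G_j(n)-G_j(n')\le v_i(n)-v_j(n)+4\eta^2\kappa_n^3$ and $D_j(n')\le2\eta\kappa_n$. Summing over $k$ yields
\begin{equation}\label{eq:excursion}
\max_{n\le k\le n'}D_j(k)\le39\eta\kappa_n+\frac{9\,(v_i(n)-v_j(n))}{\eta\kappa_n^2}.
\end{equation}

If $i\ne j$, then $D_j(n)\ge\kappa_n/(2M)-2\eta\kappa_n\ge48\eta\kappa_n$, and \eqref{eq:excursion} gives $v_i(n)-v_j(n)\ge\eta^2\kappa_n^3$. For large $n$ this forces the Taylor series of $v_i-v_j$ at $s=0$ to be nonzero with positive leading coefficient. Every late change of index therefore strictly decreases the Taylor series of $v_{i(n)}$ in lexicographic order. There are finitely many branches, so $i(n)$ is eventually equal to some $j$. Then \eqref{eq:excursion} gives $D_j(k)\le40\eta\kappa_k$ for all large $k$. By the separation of the branches, $j$ is the same for all sufficiently small $\eta$. Hence $D_j(n)=o(\kappa_n)$.

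Write $x_n=x_j(n)$ and $H_n=\nabla^2f_n(x_n)$, so that $\sigma(H_n)\ge\kappa_n$. The limit $X_\infty:=\xi_j(0)$ is stationary, because $\nabla f(x_n)=-\lambda_n(x_n-a)\to0$.

\medskip\noindent\underline{Step 3: Expansion of the lag behind the branch.}
Choose $Q\in\N$ such that $Q\alpha/q$ and $Q\theta$ are integers, and let $t=n^{-1/Q}$. Let $\cP$ be the class of scalar, vector or matrix sequences which, for large $n$, equal $t^k\phi(t)$ with $k\in\mathbb Z$ and $\phi$ smooth near $0$.

If $u\in\cP$ and $u_n=O(n^{-b})$, Taylor's theorem allows us to take $k\ge bQ$, and consequently
\begin{equation}\label{eq:diff}
u_{n+1}-u_n=O(n^{-b-1}).
\end{equation}
In particular, bounded elements of $\cP$ are smooth functions of $t$, and smooth functions of them lie in $\cP$. The class is closed under sums and products. It is closed under the shift $n\mapsto n+1$, which replaces $t$ by $t(1+t^Q)^{-1/Q}$. It contains $1/h_n$, $\lambda_n$, $x_n$ and $H_n$. It also contains $H_n^{-1}$, since $|\det H_n|\ge\kappa_n^d$ shows that the determinant vanishes to finite order at $t=0$.

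For bounded $y\in\cP$ define the residual $\cR(y)\in\cP$ by
\[\cR(y)_n=\frac{y_{n+1}-y_n}{h_n}+\nabla f_n(y_n).\]
Put $\omega_n=1/(nh_n\kappa_n^2)$, a constant times a negative power of $n$. We claim that for each $p\ge1$ there is $y\in\cP$ with
\begin{equation}\label{eq:formal}
y_n-x_n=O(\kappa_n\omega_n),\qquad\cR(y)_n=O(\kappa_n^2\omega_n^p).
\end{equation}
For $p=1$ take $y_n=x_n$. Given $y$ for $p$, let $z_n=-H_n^{-1}\cR(y)_n=O(\kappa_n\omega_n^p)$. Then
\[\nabla f_n(y_n+z_n)-\nabla f_n(y_n)=H_nz_n+O(\kappa_n\omega_n\|z_n\|),\]
and \eqref{eq:diff} gives
\[\cR(y+z)_n=\frac{z_{n+1}-z_n}{h_n}+O(\kappa_n\omega_n\|z_n\|)=O(\kappa_n^2\omega_n^{p+1}).\]
This proves the claim. Fix $p$ so large that $\cR(y)_n=O(\Delta_n)$.

\medskip\noindent\underline{Step 4: The iterates follow the expansion.}
Let $u_n=Y_n-y_n$. Both $Y_n$ and $y_n$ are within $o(\kappa_n)$ of $x_n$, so \eqref{eq:inexact} gives
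\[u_{k+1}=u_k-h_k\big(H_ku_k+o(\kappa_k)\|u_k\|+O(\Delta_k)\big).\]
The matrix $H_k$ may be indefinite, so we argue in both time directions. Let $N_n=\lceil3/(h_n\kappa_n)\rceil$ and $U_n=\max_{|k-n|\le N_n}\|u_k\|$. For $|k-n|\le N_n$ we have $\|H_k-H_n\|=O(N_n/n)=O(\kappa_n\omega_n)$. Hence
\[u_{k+1}=(I-h_kH_n)u_k+h_kb_k,\qquad\|b_k\|\le o(\kappa_n)U_n+C\Delta_n.\]
On the positive eigenspace of $H_n$, the matrix $I-h_kH_n$ has norm at most $1-h_k\kappa_n$. There we iterate forward from $n-N_n$ to $n$. On the negative eigenspace, its inverse has norm at most $(1+h_k\kappa_n)^{-1}$. There we iterate backward from $n+N_n$ to $n$. The sum of $h_k\kappa_n$ over either half of the window tends to $3$. Adding the two components,
\[\|u_n\|\le\big(2e^{-2}+o(1)\big)U_n+C\Delta_n/\kappa_n\le\tfrac12U_n+C\Delta_n/\kappa_n.\]
Apply this inequality $\lceil\log_2n\rceil$ times. All indices involved stay in $[n/2,2n]$, because $N_n=O(n^{\theta+\alpha})$ and $\theta+\alpha<1$. Since $(u_k)$ is bounded, we obtain $\|u_n\|=O(1/n+\Delta_n/\kappa_n)$.

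Thus $X_n=y_n+O(n^{-\tau+\alpha})$. Finally, $y_n$ is a smooth function of $t$ with value $X_\infty$ at $t=0$. Its Taylor expansion with remainder $O(t^Q)=O(1/n)$ finishes the proof.
\end{proof}

\section{Convergence for Local and Global Gradient Domination}\label{sec:dom}
We now turn to the local setting of \cite[Thm.~5.1]{WKAD}. A compact set $\cX^*$ is an \emph{isolated set of local minima with level $l$} if $f=l$ on $\cX^*$ and $f>l$ on the rest of some neighborhood of $\cX^*$.

\begin{theorem}\label{thm:local}
Let $\cX^*$ be an isolated compact set of local minima with level $l$. Suppose that either
\begin{enumerate}
\item[(A)] $f$ is analytic, or
\item[(B)] $f$ is smooth, $\cX^*=\{x^*\}$, and $f$ is locally gradient dominated in $x^*$ with some $\beta<1$.
\end{enumerate}
There are neighborhoods $\cU_1\subset\cU$ of $\cX^*$ with the following property. Let $\delta>0$, let Assumptions~\ref{ass:noise} and~\ref{ass:par} hold with $a=X_1\in\cU_1$, and let $\gamma_1,\lambda_1$ be sufficiently small. Then:
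\begin{enumerate}
\item[(i)] The event $\Omega_\cU=\{X_n\in\cU\text{ for all }n\}$ has probability at least $1-\delta$.
\item[(ii)] Almost surely on $\Omega_\cU$, the iterates converge to some $X_\infty\in\cX^*$, and \eqref{eq:rates} holds.
\end{enumerate}
\end{theorem}

For smooth objectives that are not analytic and have non-isolated minima, we do not prove a rate for \eqref{eq:output}. The exponent $1$ is still attainable, by a method that is only meant as an existence proof.

\begin{theorem}\label{thm:global}
For every $d$ and $\epsilon\in(0,\frac12)$ there is a method whose output $\widetilde X_n$ after $n$ queries has the following property. Let $f$ be smooth and globally gradient dominated with some $\beta<1$, and let Assumption~\ref{ass:noise} hold. Then almost surely $\widetilde X_n$ converges to a global minimizer at the rate $O(n^{-\frac12+\epsilon})$, and
\[f(\widetilde X_n)-f^*=O(n^{-1+2\epsilon}).\]
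Instead of global domination, it suffices that all stationary points are global minimizers and that $f$ is locally gradient dominated with $\beta<1$ in at least one of them.
\end{theorem}

The reason is that gradient domination prevents $f$ from being flat to infinite order. Some minimizer is then a nondegenerate solution of a system of equations in the higher derivatives of $f$, and there are only countably many systems to try. Both theorems are proved in Appendix~\ref{app:dom}.

\section{Optimality of the Rates}\label{sec:lower}
In this section the oracle returns $\nabla f(x)$ plus standard Gaussian noise. A \emph{method} chooses its queries and outputs as measurable functions of earlier answers and of an independent random seed. Its output $\widetilde X_n$ uses $n$ answers.

\begin{theorem}\label{thm:lower}
Let $f$ be smooth and coercive, with Lipschitz gradient and a unique global minimizer of finite multiplicity $m$. Fix any method, which may depend on $f$, and let $\bbP_z$ be its law on the objective $f(\cdot-z)$. Then for Lebesgue almost every $z\in\R^d$,
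\[\bbP_z\big(f(\widetilde X_n-z)-f^*\in o(n^{-m/2})\big)=0.\]
\end{theorem}

If such an $f$ is analytic and has no other stationary point, Theorem~\ref{thm:analytic} and Remark~\ref{rem:bounded} give exponents arbitrarily close to $m/2$ on all its translates. The optimal almost sure exponent is therefore $m/2$.

\begin{example}
Let $f(x)=x^m(1+x^2)^{1-m/2}$ with even $m$, so that $\beta=1-1/m$. The exponent of \cite{WKAD} is $m/(3m-4)$, the worst-case bound is $m/(2m-2)$, and the optimal almost sure exponent is $m/2$. For $m=4$ these are $\frac12$, $\frac23$ and $2$. As the minimum becomes flatter, the first two decrease and the third increases.
\end{example}

Next we show that the worst-case exponent $1/(2\beta)$ limits almost sure rates as well, once smoothness or $\beta<1$ is given up.

\begin{theorem}\label{thm:necessary}
Let $p\in\{3,4,\dots\}\cup\{\infty\}$ and $\beta=1-1/p$. For every method there is a convex $f\in C^{p-1}(\R)$ with Lipschitz derivative, locally gradient dominated with parameter $\beta$ in its unique minimizer, such that with probability at least $\frac14$,
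\[\limsup_{n\to\infty}\frac{\log(f(\widetilde X_n)-f^*)}{\log n}\ge-\frac1{2\beta}.\]
\end{theorem}

For smooth objectives, the exponent that can be guaranteed thus drops from $1$, for every $\beta<1$, to at most $\frac12$ at $\beta=1$. The proofs are given in Appendix~\ref{app:lower}.

\section{Application in the training of neural networks}
Let $g_w$ be a feedforward network with weights $w$ and an analytic activation function, such as the sigmoid, softplus or hyperbolic tangent. Let $\Phi$ be an analytic loss, let the data $\zeta=(\zeta^{\rm in},\zeta^{\rm out})$ be compactly supported, and put
\[f^{\rm DNN}(w)=\E\big[\Phi(g_w(\zeta^{\rm in}),\zeta^{\rm out})\big].\]
This function is analytic \cite{DK}. The single-sample gradient is unbiased and locally bounded, so Assumption~\ref{ass:noise} holds. Theorems~\ref{thm:analytic} and~\ref{thm:local} give the following.

\begin{corollary}\label{cor:DNN}
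Suppose $f^{\rm DNN}$ is non-constant. Let $\epsilon\in(0,\frac12)$, choose a rational $\alpha\in(0,\epsilon/12)$, and set $\theta=1-5\alpha$. Run \eqref{eq:scheme} with batch size one and with weight decay towards an initialization that has a density. Almost surely on the event that the weights stay bounded,\[|f^{\rm DNN}(\widehat X_n)-f^{\rm DNN}(X_\infty)|\in o(n^{-1+\epsilon}),\qquad\|\nabla f^{\rm DNN}(\widehat X_n)\|^2\in o(n^{-1+\epsilon}).\]
Given $\delta>0$, if training starts close enough to an isolated compact set of local minima and $\gamma_1,\lambda_1$ are small enough, then with probability at least $1-\delta$ the weights stay bounded and $X_\infty$ lies in that set.
\end{corollary}

Compared with \cite[Cor.~6.1]{WKAD}, the parameter $\beta$ has disappeared from both the rate and the tuning.

\appendix

\section{Auxiliary Results}
The first lemma is a standard quantitative form of the inverse function theorem.

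\begin{lemma}\label{lem:newton}
Let $\sigma(\nabla^2g(x))\ge\kappa>0$, and let $\nabla^2g$ be $M$-Lipschitz on the closed ball $B$ of radius $\kappa/(2M)$ around $x$. Then $g$ has at most one stationary point in $B$. If $u:=\|\nabla g(x)\|\le\kappa^2/(4M)$, it has one, say $z$, and
\[\|x-z\|\le2u/\kappa,\qquad|g(x)-g(z)|\le2u^2/\kappa.\]
\end{lemma}
\begin{proof}
The map $y\mapsto y-\nabla^2g(x)^{-1}\nabla g(y)$ is $\frac12$-Lipschitz on $B$ and moves $x$ by at most $u/\kappa$. This gives uniqueness and, by the contraction principle, existence and the first bound. The trapezoidal rule gives $|g(x)-g(z)|\le\frac12u\|x-z\|+\frac M{12}\|x-z\|^3\le2u^2/\kappa$.
\end{proof}

The second is \L ojasiewicz's length estimate \cite{Loj}.

\begin{lemma}\label{lem:length}
Let $f$ be locally gradient dominated with $\beta<1$ in a local minimizer $x^*$ of level $l$. Then for $x$ near $x^*$,
\[\dist(x,\{f=l\})\le C(f(x)-l)^{1-\beta}.\]
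Under global gradient domination with $\beta<1$, a global minimizer exists.
\end{lemma}
\begin{proof}
Along the gradient flow, $-\frac{d}{dt}(f-l)^{1-\beta}\ge c(1-\beta)\|\dot x\|$ as long as $f>l$ and the domination inequality applies. For $x$ near $x^*$, the trajectory therefore stays where the inequality holds and has length at most $C(f(x)-l)^{1-\beta}$. Its limit is stationary and so has level $l$. In the global case, the same argument applies from any point with $l=f^*$.
\end{proof}

We also use three facts from real geometry.
\begin{enumerate}
\item[(F1)] A system of $d$ polynomial equations of degree at most $k$ on $\R^d$ has at most $k^d$ solutions with nonzero Jacobian determinant \cite{BCR}.
\item[(F2)] Semialgebraic sets and globally subanalytic sets each form a class that is closed under Boolean operations, products and projections. The fibers of any such set have a uniformly bounded number of connected components. The restriction of an analytic function to a closed ball is globally subanalytic \cite{DM}.
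\item[(F3)] A bounded globally subanalytic function of $\lambda\in(0,\lambda_0)$ equals, for small $\lambda$, a convergent power series in $\lambda^{1/q}$ for some $q\in\N$ \cite{vdD}.
\end{enumerate}

\section{Proof of Proposition~\ref{prop:path}}\label{app:path}

\begin{lemma}\label{lem:sard}
Let $f$ be smooth. For almost every $a$, every closed ball $K$ and every $\epsilon>0$, we have $\min_{x\in K}\mu_f(x,\lambda)\ge\lambda^{1+\epsilon}$ for all but finitely many $\lambda\in\{2^{-j}:j\in\N\}$.
\end{lemma}
\begin{proof}
Fix $R\in\N$ and $\epsilon\in(0,1)$. Call $a\in[-R,R]^d$ \emph{bad} for $\lambda$ if $\mu_f(x,\lambda)<\lambda^{1+\epsilon}$ for some $x\in[-R,R]^d$. By the Borel--Cantelli lemma, it suffices to show that the bad anchors have volume $O(\lambda^{\epsilon/2})$.

Divide $[-R,R]^d$ into $O(\lambda^{-\epsilon/2})$ cubes of side at most $\lambda^{\epsilon/(2d)}$, and fix an integer $k\ge1+6d/\epsilon$. On each cube $B$, let $P$ be the Taylor polynomial of $f$ of degree $k$ at the center. The first two derivatives of $f-P$ are $O(\lambda^3)$ on $B$. Put $t=2\lambda^\epsilon$ and
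\[\Psi(x)=x+\nabla P(x)/\lambda,\qquad S=\{x\in B:\Psi(x)\in[-R-1,R+1]^d,\ \sigma(D\Psi(x))\le t\}.\]
For small $\lambda$, an anchor that is bad because of some $x\in B$ lies within distance $t$ of $\Psi(S)$.

We have $|\det D\Psi|=\sigma(D\Psi)\,\|\operatorname{adj}D\Psi\|$. Up to sign, each entry of the adjugate is the Jacobian determinant of a map $\Psi^{ij}$ obtained from $\Psi$ by replacing its $i$th component with $x_j$. This polynomial map sends $S$ into $[-R-1,R+1]^d$. By the area formula and (F1),
\[\int_S|\det D\Psi^{ij}|\,dx\le k^d(2R+2)^d.\]
Consequently $\operatorname{vol}\Psi(S)\le\int_S|\det D\Psi|\,dx\le Ct$, with $C$ independent of $\lambda$ and $B$.

Let $A_0=\Psi(S)$ and $A_i=A_{i-1}+[-t,t]e_i$ for $i\le d$, where $e_i$ is the $i$th unit vector. These sets belong to fixed semialgebraic families, parametrized by $t$, $B$ and the coefficients of $\Psi$. By (F2), every line meets them in a bounded number of intervals. Fubini's theorem gives $\operatorname{vol}A_i\le\operatorname{vol}A_{i-1}+Ct$. So the $t$-neighborhood of $\Psi(S)$, which is contained in $A_d$, has volume $O(\lambda^\epsilon)$. Summing over the cubes finishes the proof.
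\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:path}]
Let $a$ be as in Lemma~\ref{lem:sard}, and write $\mu_f^*(\lambda)=\min_{x\in K}\mu_f(x,\lambda)$.

\medskip\noindent\underline{Case (A).}
By (F2) and (F3), $\mu_f^*$ either vanishes near $0$ or is asymptotic to $c\lambda^r$ with $c>0$. Lemma~\ref{lem:sard} excludes the first case and gives $r\le1$. This is (R1). In particular, for small $\lambda$ the stationary points of $f_\lambda$ in $K$ are nondegenerate, hence finite in number. By (F2), their number is constant for small $\lambda$, and in lexicographic order they are globally subanalytic functions of $\lambda$. Now (F3) gives (R2), with analytic curves.

\medskip\noindent\underline{Case (B).}
Assume $x^*=0$ and put $b=\beta/(1-\beta)\ge1$. Lemma~\ref{lem:length} and gradient domination give $\|\nabla f(x)\|\ge c\|x\|^b$ near $0$. Let $P$ be the Taylor polynomial of $f$ at $0$ of a degree $k\ge4b+1$. Choose $K$ so small that $\|\nabla f(x)\|$ and $\|\nabla P(x)\|$ are both at least $\frac c2\|x\|^b$ on $K$. This choice does not involve $a$.

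If $x\in K$ satisfies $\|\nabla f_\lambda(x)\|\le\lambda$ or $\|\nabla P_\lambda(x)\|\le\lambda$, then $\|x\|=O(\lambda^{1/b})$. Moreover,
\begin{equation}\label{eq:horn}
\|\nabla(f-P)(x)\|+\|\nabla^2(f-P)(x)\|=O(\lambda^4)\qquad\text{whenever }\|x\|=O(\lambda^{1/b}).
\end{equation}
So $\min\{\lambda,\mu_f^*(\lambda)\}$ and $\min\{\lambda,\mu_P^*(\lambda)\}$ differ by $O(\lambda^4)$. The conclusion of Lemma~\ref{lem:sard} therefore holds for $P$ on $K$, and the argument of case (A) shows that $a$ is regular for $P$. The same comparison then gives (R1) for $f$.

Let $\xi$ be one of the analytic branches for $P$. Write $\lambda=s^q$ and $H(s)=\nabla^2P_\lambda(\xi(s))$. The matrix $\lambda H(s)^{-1}$ is meromorphic in $s$ and, by (R1), bounded as $s\downarrow0$. So it is analytic at $0$. The function
\[(s,y)\mapsto\nabla f_\lambda(\xi(s)+\lambda^2y)-\lambda^2H(s)y\]
is smooth near $(0,0)$. By \eqref{eq:horn} and Taylor's theorem it is $O(\lambda^4)$ as $s\downarrow0$. Hence it equals $\lambda^4E(s,y)$ with $E$ smooth. The implicit function theorem provides a smooth solution $y(s)$, with $y(0)=0$, of
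\[y+\lambda\big(\lambda H(s)^{-1}\big)E(s,y)=0.\]
Then $\xi(s)+\lambda^2y(s)$ is a smooth curve of stationary points of $f_\lambda$, and it tends to $0$.

By (R1) and Lemma~\ref{lem:newton}, the stationary points of $P_\lambda$ in $K$ are separated by a constant times $\lambda$, and so are those of $f_\lambda$. The new curves are therefore distinct. Conversely, let $x\in K$ be stationary for $f_\lambda$. Then $\|x\|=O(\lambda^{1/b})$ and $\|\nabla P_\lambda(x)\|=O(\lambda^4)$. By Lemma~\ref{lem:newton}, $x$ is within $O(\lambda^3)$ of a branch for $P$, and hence within $O(\lambda^2)$ of one of the new curves. By separation it lies on that curve. This proves (R2).
\end{proof}

\section{Proofs of Section~\ref{sec:dom}}\label{app:dom}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
In both cases $f$ is locally gradient dominated in every point of $\cX^*$. So $\cX^*$ has a compact neighborhood $\cU$ with $f>l$ and $\nabla f\ne0$ on $\cU\setminus\cX^*$. We take $\cU$ in the interior of a ball $K$ as in Proposition~\ref{prop:path}. Claim (ii) then follows from Proposition~\ref{prop:exp} and Lemma~\ref{lem:extra}, exactly as Theorem~\ref{thm:analytic} did. In case (B) the multiplicity is finite by Lemma~\ref{lem:length}.

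For (i), choose $b>0$ so small that $\cU_1=\{x\in\cU:f(x)\le l+2b\}$ lies in the interior of $\cU$. Let $c>0$ be a lower bound for $\|\nabla f\|$ on $\{x\in\cU:f(x)\ge l+b\}$. With $W_n,Z_n,h_n$ as before, put
\[S_n=\sum_{k<n}\gamma_kZ_{k+1}\mathbf 1_{\{X_k\in\cU\}},\qquad Y_n=X_n+\frac{\nu W_n+S_n}{1-\nu}.\]
Work on the event $\{\sup_n\|S_n\|\le\eta\}$, with $\gamma_1,\lambda_1\le\eta\le1$. We show by induction that $X_n\in\cU$ and $Y_n\in\cU_1$ if $\eta$ is small. This holds for $n=1$.

If it holds up to $n$, then \eqref{eq:scheme} gives $\|W_{k+1}\|\le\nu\|W_k\|+C\eta$ for $k\le n$. Hence $\|Y_k-X_k\|\le C\eta$ for $k\le n+1$, and
\[Y_{n+1}=Y_n-h_n(\nabla f(Y_n)+e_n),\qquad\|e_n\|\le C\eta,\]
with $C$ independent of $n$ and $\eta$. For small $\eta$, both $Y_{n+1}$ and $X_{n+1}$ lie in $\cU$, the step changes $f$ by at most $b$, and $\|e_n\|\le c$. If $f(Y_n)\ge l+b$, the descent lemma gives $f(Y_{n+1})\le f(Y_n)$, as in \eqref{eq:descent}. Otherwise $f(Y_{n+1})\le l+2b$. In both cases $Y_{n+1}\in\cU_1$.

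By Doob's inequality, $\bbP(\sup_n\|S_n\|>\eta)\le C\gamma_1^2/\eta^2$. This is at most $\delta$ for small $\gamma_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
By Lemma~\ref{lem:length}, global domination implies the weaker hypothesis. Let $\cX^*$ be the set of global minimizers. By the same lemma there is an open set $U_0$ meeting $\cX^*$ on which
\begin{equation}\label{eq:eb}
f(x)-f^*\ge c\,\dist(x,\cX^*)^{1/(1-\beta)}.
\end{equation}
Let $\cA$ be the countable set of polynomial expressions, with rational coefficients, in $x$ and in the partial derivatives of $f$ of positive order.

\medskip\noindent\underline{Step 1: Some minimizer is a nondegenerate zero of some $G\in\cA^d$.}
Take $k\ge0$ maximal such that there are an open $U\subset U_0$ meeting $\cX^*$ and $g_1,\dots,g_k\in\cA$ which vanish on $\cX^*\cap U$ and have independent gradients on $U$. If $k=d$ we are done. Otherwise, shrink $U$ and permute the coordinates so that $\det(\partial_ig_j)_{i,j\le k}\ne0$ on $U$. Let $\mathcal M\subset U$ be the manifold on which all $g_j$ vanish. The vector fields
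\[D_iu=\det\frac{\partial(g_1,\dots,g_k,u)}{\partial(x_1,\dots,x_k,x_i)},\qquad i>k,\]
span its tangent spaces and map $\cA$ into $\cA$.

If $u\in\cA$ vanishes on $\cX^*\cap U$, then so does $D_iu$. Otherwise $u$ could be appended to $g_1,\dots,g_k$ on a smaller open set, contradicting maximality. The functions $D_if$ belong to $\cA$ and vanish on $\cX^*$. Hence all derivatives of $f|_{\mathcal M}$ of positive order vanish on $\cX^*\cap U$.

Near a point of $\cX^*\cap U$, Taylor's theorem on $\mathcal M$ now gives $f(x)-f^*=O(\dist(x,\cX^*)^N)$ for $x\in\mathcal M$ and every $N$. By \eqref{eq:eb}, $\mathcal M$ is contained in $\cX^*$ near that point. Since $\mathcal M$ is locally a graph over $x_{k+1},\dots,x_d$, we complete the system by fixing these coordinates at suitable rational values.

\medskip\noindent\underline{Step 2: Estimating one system.}
A \emph{candidate} is a pair $(G,B)$, where $G\in\cA^d$ and $B$ is a closed cube with rational vertices. Suppose $G$ involves derivatives up to order $r\ge1$, and put $\eta=\epsilon/(2d+2r)$. Given $n$ queries, divide $B$ into subcubes of side of order $n^{-\eta}$. On each, take a regular grid for tensor polynomial interpolation of degree $\lceil r+1/\eta\rceil$. Spread the queries evenly over the $O(n^{d\eta})$ nodes and average the answers at each node. If $n$ is too small for this, use the estimate zero.

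Each average has variance $O(n^{-1+d\eta})$. By Chebyshev's inequality, all errors are at most $n^{-1/2+(d+1)\eta}$, except with probability $O(n^{-2\eta})$. Outside this event, differentiating the interpolants estimates the derivatives of $f$ of orders $1,\dots,r$ uniformly on $B$ with error
\[O\big(n^{-1/2+(d+r)\eta}+n^{-1}\big)=O\big(n^{-(1-\epsilon)/2}\big).\]
The same bound holds for the resulting estimate $\widetilde G$ of $G$.

\medskip\noindent\underline{Step 3: The method.}
List the candidates so that each occurs infinitely often. Stage $j$ spends $2^j$ fresh queries on the current candidate and picks $z_j\in B$ with $\|\widetilde G(z_j)\|\le\inf_B\|\widetilde G\|+2^{-j}$. The candidate is kept if it passes two tests:
\begin{itemize}
\item the estimate of $\nabla f(z_j)$ has norm at most $1/j$;
\item if the candidate was also used in stage $j-1$, then $\|z_j-z_{j-1}\|\le2^{-j(1/2-\epsilon)}$.
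\end{itemize}
Otherwise the method moves to the next candidate. The output is the latest $z_j$.

By Borel--Cantelli, almost surely each candidate violates the bounds of Step 2 in only finitely many stages. By Step 1, some candidate satisfies $G(z)=0$ and $\|G(x)\|\ge c\|x-z\|$ on $B$, for a minimizer $z\in B$. When it is used in late stages, $\|z_j-z\|=O(2^{-j(1-\epsilon)/2})$, so it passes both tests. It cannot be dismissed infinitely often, and therefore the method eventually keeps some candidate forever.

For that candidate, the second test shows that $z_j$ converges at the rate $O(2^{-j(1/2-\epsilon)})$. The first test and Step 2 show that the limit is stationary, hence a global minimizer. Taylor's theorem gives the rate for the value.
\end{proof}

\section{Proofs of Section~\ref{sec:lower}}\label{app:lower}
Suppose the gradients of two objectives differ by at most $b$ everywhere. By the chain rule, the relative entropy between the laws of the seed and the first $n$ answers is at most $nb^2/2$. Pinsker's inequality bounds their total variation distance by
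\begin{equation}\label{eq:tv}
b\sqrt n/2.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assume $f^*=0$, and let $L$ be the Lipschitz constant of $\nabla f$. There are a unit vector $e$, a constant $c>0$ and a ball $B$ around the minimizer on which $|\partial_e^mf|\ge c$. Fix $N>m$ and put
\[t_n=N^{-2}n^{-1/2},\qquad\varepsilon_n=c\,t_n^m/(m+1)!\,.\]
For large $n$ we have $\{f<\varepsilon_n\}\subset B$. For any $x$, at most $m$ of the points $x-kt_ne$, $1\le k\le N$, lie in this set. Otherwise the $m$th divided difference of $f$ at $m+1$ of them would have modulus below $(m+1)\varepsilon_nt_n^{-m}=c/m!$, contradicting the mean value theorem for divided differences.

Let $p_n(z)=\bbP_z(f(\widetilde X_n-z)<\varepsilon_n)$. Using \eqref{eq:tv} with $b=LNt_n$,
\[\frac1N\sum_{k=1}^Np_n(z+kt_ne)\le\frac1N\sum_{k=1}^N\bbP_z\big(f(\widetilde X_n-z-kt_ne)<\varepsilon_n\big)+\frac L{2N}\le\frac{m+L}N.\]
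Integrate over a unit cube $A$. Since the shifts tend to zero and $0\le p_n\le1$, we get $\limsup_n\int_Ap_n\,dz\le(m+L)/N$. On the event in the theorem, $f(\widetilde X_n-z)<\varepsilon_n$ for all large $n$. By Fatou's lemma, the integral of its probability over $A$ is at most $(m+L)/N$. Let $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:necessary}]
Let $\chi$ be smooth, odd and nondecreasing, with $\chi=0$ on $[-1,1]$ and $\chi=1$ on $[2,\infty)$. Put $\ell_k=5^{-k}$. Let $b_k=\ell_k^{p-1}$ if $p<\infty$, and $b_k=\ell_k^k$ if $p=\infty$. For signs $\omega_1,\omega_2,\ldots$ define $c_k=3\sum_{j\le k}\omega_j\ell_j$ and $x^*=\lim_kc_k$, so that $|x^*-c_k|<\ell_k$. Set
\[f(x)=\sum_{k\ge1}b_k\int_{x^*}^x\chi\Big(\frac{y-c_k}{\ell_k}\Big)\,dy.\]
Each summand is convex and nonnegative and vanishes at $x^*$. Its $j$th derivative is $O(b_k\ell_k^{1-j})$, which is summable for $1\le j<p$. So $f\in C^{p-1}$ and $f'$ is Lipschitz.

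If $|x-x^*|\ge3\ell_k$, then $|f'(x)|\ge b_k$. Thus $x^*$ is the unique minimizer, and for finite $p$ we have $|f'(x)|\ge c|x-x^*|^{p-1}$ near $x^*$. Together with the convexity bound $f(x)\le|f'(x)||x-x^*|$, this gives local gradient domination with parameter $\beta$. For $p=\infty$ the convexity bound alone suffices.

Now draw the signs independently and uniformly. Flipping $\omega_k$ changes $f'$ by at most $2\sum_{j\ge k}b_j\le3b_k$. For $n_k=\lfloor(3b_k)^{-2}\rfloor$, the bound \eqref{eq:tv} is at most $\frac12$. Hence the event
\[\omega_k(\widetilde X_{n_k}-c_{k-1})\le0\]
has probability at least $\frac14$. On it, $|\widetilde X_{n_k}-c_k|\ge3\ell_k$, and so $f(\widetilde X_{n_k})\ge b_k\ell_k$. By the reverse Fatou lemma, infinitely many of these events occur with probability at least $\frac14$. The same is then true for some fixed sequence of signs. Finally, $\log(b_k\ell_k)/\log n_k\to-1/(2\beta)$.
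\end{proof}

\end{document}
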